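# A Short Proof of the Bias Bound and Asymptotic Normality in Estimation of Smooth Additive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. vectors in $\mathbb R^d$ with unknown mean $\boldsymbol\theta$ and uniformly bounded coordinate variances. Zhou, Li and Zhang (2023) introduced a Fourier estimator of a smooth additive function $f(\boldsymbol\theta)$. They studied its bias and limit law through product comparisons, a swapping argument and degenerate U-statistics of all orders. We derive both results from one first-order Taylor expansion of the low-frequency part of $f$. The bias bound follows in a few lines, with explicit constants and for every cut-off radius. Under the original hypotheses, the same expansion shows that the estimator is asymptotically normal exactly when its linear term is. Examples show that this condition, which the original statement omits, cannot be dropped.

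**Keywords:** additive function, bias bound, asymptotic normality, delta method, Lindeberg condition

## 1. Introduction

Consider the data

$$\mathbf x_j=\boldsymbol\theta+\boldsymbol\varepsilon_j,\qquad j=1,\dots,n, \tag{1.1}$$

where the $\boldsymbol\varepsilon_j$ are independent copies of a centered vector $\boldsymbol\varepsilon\in\mathbb R^d$ whose coordinates have variance at most $\sigma^2$. The quantity to be estimated is

$$f(\boldsymbol\theta)=\sum_{k=1}^d f_k(\theta_k), \tag{1.2}$$

for known functions $f_k$ of smoothness $s$ and norm less than $M$. Zhou, Li and Zhang (2023), called ZLZ below, proposed an estimator $g^*(\mathbf X)$ with a frequency cut-off $R\asymp\sqrt n$. Their Theorem 2 is the bound

$$\big|\mathbb E g^*(\mathbf X)-f(\boldsymbol\theta)\big|\le CM\sigma^2\big(dn^{-1}\vee dn^{-s/2}\big). \tag{1.3}$$

Their Theorem 6 takes $d=n^\alpha$ with $0<\alpha<1$, $\|\nabla f(\boldsymbol\theta)\|\asymp\sqrt d$, and either $s\ge2$ or $1+\alpha<s<2$. It asserts that

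$$Z_n:=\frac{\sqrt n\,\big(g^*(\mathbf X)-f(\boldsymbol\theta)\big)}{\sigma\|\nabla f(\boldsymbol\theta)\|}\Rightarrow\mathcal N(0,1). \tag{1.4}$$

The published argument uses six lemmas. It replaces the random Fourier multiplier by an $n$-fold product, and exchanges that product for a second one factor by factor. It then expands the second product into degenerate U-statistics of orders up to $n$. This article shows that all of these steps can be omitted.

**Related works:** The estimator descends from the Gaussian construction of Zhou and Li (2019). The split of $f$ into low and high frequencies, and the bounds on the high-frequency part, come from that paper and from ZLZ.

The closest work besides ZLZ is Zhou, Li and Zhang (2021). Their second-order estimator has the form (3.3) below, with $n(n-1)$ in place of $n^2$, and they also apply their expansion to smoothed additive functions. Their general bias bound (Theorem 3.1) uses noise moments of order $s>2$, so it does not give (1.3). Their Section 2 observes that a first-order expansion handles the plug-in estimator when the remainder is small, and that growing dimension calls for a Lindeberg condition. We use both observations. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) treat general functionals by higher-order expansions, for different estimators based on sample splitting.

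Our tools are classical. One is the delta method (van der Vaart, 1998, Chap. 3). The other is to balance an approximation error against the second derivative of the approximant, as in the $K$-functional arguments of approximation theory (DeVore and Lorentz, 1993).

**Major contributions:** The simplification rests on the fact that neither theorem needs any cancellation. The correction term in $g^*(\mathbf X)$ and the Taylor remainder it was designed to offset are *each* of the required order in $L^1$. This gives a single inequality, (4.3), from which both theorems follow. The only probabilistic limit theorem we quote, apart from Slutsky's, is the Lindeberg–Feller theorem.

Two points in the printed statements need correction, whatever proof is used.

- The constant in (1.3) is numerical when $\sigma$ is bounded away from zero, but in general it cannot be uniform as $\sigma\to0$. We give its dependence on $\sigma$.
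- An upper bound on the coordinate variances does not imply (1.4). Under exactly the hypotheses of ZLZ, we prove a necessary and sufficient condition for (1.4). We verify it for i.i.d. coordinates and for multivariate $t$ noise, using no moment above the second.

**Roadmap:** Section 2 fixes the setting, and Section 3 rewrites the estimator in terms of derivatives. Sections 4 and 5 contain the complete proofs. Section 6, which those proofs do not use, shows that the two corrections are necessary.

## 2. Preliminaries

**Notation:** The index $k\le d$ labels coordinates, $j\le n$ labels observations, and $i=\sqrt{-1}$. The data matrix is $\mathbf X=(x_{kj})$ with $x_{kj}=\theta_k+\epsilon_{kj}$, and a bar denotes an average over $j$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R$, and $\Rightarrow$ for convergence in distribution. The symbols $\wedge$ and $\vee$ denote minimum and maximum. In asymptotic statements $s,M,\sigma,\alpha$ are fixed, while $f$, $\boldsymbol\theta$ and the noise law may change with $n$.

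### 2.1. Assumptions on noise

The two assumptions on $\boldsymbol\varepsilon=(\epsilon_1,\dots,\epsilon_d)^T$ are those of ZLZ. They allow any dependence between coordinates.

**Assumption 1** *$\mathbb E\epsilon_k=0$ for every $k$.*

**Assumption 2** *$\mathbb E\epsilon_k^2\le\sigma^2$ for every $k$, where $\sigma>0$ depends on neither $n$ nor $d$.*

### 2.2. The function class

For $s\ge0$, let $\mathcal F^s(M)$ consist of the real functions $\psi(x)=(2\pi)^{-1/2}\int\mathcal F\psi(\zeta)e^{i\zeta x}d\zeta$ with

$$\|\psi\|_{s,\infty,1}:=\frac1{\sqrt{2\pi}}\int_{\mathbb R}|\mathcal F\psi(\zeta)|\,(1\vee|\zeta|^s)\,d\zeta<M. \tag{2.1}$$

We write $f\in\mathcal F^s_d(M)$ if every $f_k$ in (1.2) lies in $\mathcal F^s(M)$. Throughout, $p:=s\wedge2$. Since $|\zeta|^p\le1\vee|\zeta|^s$, such components satisfy

$$\frac1{\sqrt{2\pi}}\int_{\mathbb R}|\mathcal Ff_k(\zeta)|\,|\zeta|^p\,d\zeta\le M. \tag{2.2}$$

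## 3. Representation of the estimator

For a cut-off $R>0$, the estimator (3.4)–(3.6) of ZLZ is $g^*(\mathbf X)=\sum_{k=1}^d\mathcal T(f_k)$, where

$$\mathcal T(f_k)=\frac1{\sqrt{2\pi}}\int_{|\zeta|\le R}\mathcal Ff_k(\zeta)\Big(1+\frac{\zeta^2v_k}{2}\Big)e^{i\zeta\bar x_k}d\zeta,\qquad v_k:=\frac1{n^2}\sum_{j=1}^n(x_{kj}-\bar x_k)^2. \tag{3.1}$$

The low-frequency part of $f_k$ is the smooth real function

$$h_k(x):=\frac1{\sqrt{2\pi}}\int_{|\zeta|\le R}\mathcal Ff_k(\zeta)e^{i\zeta x}d\zeta. \tag{3.2}$$

Differentiating twice under the integral shows that

$$\mathcal T(f_k)=h_k(\bar x_k)-\tfrac12v_k\,h_k''(\bar x_k). \tag{3.3}$$

We have $|\zeta|^m\le R^{m-p}|\zeta|^p$ on $\{|\zeta|\le R\}$ if $m\ge p$, and on $\{|\zeta|>R\}$ if $m\le p$. Taking $m=2,0,1$ in turn and using (2.2) gives

$$\|h_k''\|_\infty\le MR^{2-p},\qquad\|f_k-h_k\|_\infty\le MR^{-p},\qquad\|f_k'-h_k'\|_\infty\le MR^{1-p}. \tag{3.4}$$

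The third bound is asserted only for $s\ge1$, in which case (2.1) permits differentiating $f_k$ under the integral.

## 4. Bias reduction

We first prove (1.3), in a form valid for every sample size, dimension and cut-off.

**Theorem 1** *Let (1.1) and Assumptions 1–2 hold, and let $f\in\mathcal F_d^s(M)$ with $s\ge0$. For every $R>0$ and $\boldsymbol\theta\in\mathbb R^d$,*

$$\big|\mathbb Eg^*(\mathbf X)-f(\boldsymbol\theta)\big|\le MdR^{-p}\Big(1+\frac{\sigma^2R^2}{n}\Big). \tag{4.1}$$

*In particular, if $a\sqrt n\le R\le b\sqrt n$ with $a,b>0$, then (1.3) holds with $C=b^{2-p}+a^{-p}\sigma^{-2}$.*

**Remark 2** *ZLZ treat $\sigma$ as a fixed constant (see their Remark 3), so this is their Theorem 2. For $\sigma\ge1$, the constant is bounded in terms of $a$ and $b$ alone, and $R=\sqrt n$ gives $C\le2$. The choice $R=\sqrt n/\sigma$ turns the right side of (4.1) into $2Md(\sigma^2/n)^{p/2}$, which gives $C=2$ for every $\sigma$ when $s\ge2$. For $s<2$, no choice of $R$ gives a constant that is uniform as $\sigma\to0$ (Example 5).*

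**Proof** Define

$$r_k:=\mathcal T(f_k)-h_k(\theta_k)-h_k'(\theta_k)\bar\epsilon_k.$$

Since $\bar x_k=\theta_k+\bar\epsilon_k$, formula (3.3) and Taylor's theorem give

$$|r_k|\le\tfrac12\|h_k''\|_\infty\big(\bar\epsilon_k^{\,2}+v_k\big). \tag{4.2}$$

Both $\bar\epsilon_k^{\,2}$ and $v_k=n^{-2}\sum_j\epsilon_{kj}^2-n^{-1}\bar\epsilon_k^{\,2}$ have expectation at most $\sigma^2/n$. Hence, by (3.4),

$$\mathbb E|r_k|\le MR^{2-p}\sigma^2/n. \tag{4.3}$$

As $\mathbb E\bar\epsilon_k=0$, the bias of $\mathcal T(f_k)$ equals $\mathbb Er_k+(h_k-f_k)(\theta_k)$. Bounding these two terms by (4.3) and (3.4), and summing over $k$, proves (4.1). The last assertion follows because $n^{-p/2}=n^{-1}\vee n^{-s/2}$. ■

## 5. Asymptotic normality

Inequality (4.3) controls the absolute value of the remainder, so it also yields the limit law. Put

$$\mathbf u:=\frac{\nabla f(\boldsymbol\theta)}{\|\nabla f(\boldsymbol\theta)\|},\qquad\xi_n:=\frac{\mathbf u^T\boldsymbol\varepsilon}{\sigma},\qquad L_n:=\sum_{j=1}^n\frac{\mathbf u^T\boldsymbol\varepsilon_j}{\sigma\sqrt n}.$$

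**Theorem 3** *Let (1.1) and Assumptions 1–2 hold, with $f\in\mathcal F_d^s(M)$, $R\asymp\sqrt n$, $\|\nabla f(\boldsymbol\theta)\|\asymp\sqrt d$, and $d\asymp n^\alpha$ for some $0<\alpha<1$. Suppose that $s\ge2$ or $1+\alpha<s<2$. Then*

$$\mathbb E|Z_n-L_n|=O\big(n^{(1+\alpha-p)/2}\big)\to0. \tag{5.1}$$

*Consequently, $Z_n\Rightarrow\mathcal N(0,1)$ if and only if $L_n\Rightarrow\mathcal N(0,1)$. In particular:*

*(a) Suppose $\mathbb E\xi_n^2=1$, as is the case when $\operatorname{Cov}(\boldsymbol\varepsilon)=\sigma^2\mathbf I_d$. Then $Z_n\Rightarrow\mathcal N(0,1)$ if and only if*

$$\mathbb E\big[\xi_n^2\,\mathbf 1\{|\xi_n|>\delta\sqrt n\}\big]\to0\quad\text{for every }\delta>0. \tag{5.2}$$

*(b) Suppose the $\epsilon_k$ are independent with variance $\sigma^2$, and their squares are uniformly integrable over $k$ and $n$. Then $Z_n\Rightarrow\mathcal N(0,1)$. This includes i.i.d. coordinates with any fixed centered law of variance $\sigma^2$.*

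**Remark 4** *The hypotheses of (5.1) are those of ZLZ's Theorem 6, so the equivalence covers every instance in which the conclusion of that theorem is true. The conditions in (a) are used tacitly in the proof of their Lemma 10. That proof computes the variance as if $\operatorname{Cov}(\boldsymbol\varepsilon)=\sigma^2\mathbf I_d$, and applies the i.i.d. central limit theorem to summands whose law may change with $n$.*

*If the law of $\xi_n$ does not change with $n$, then (5.2) holds by dominated convergence. An example is $\boldsymbol\varepsilon=W\mathbf z$, where $\mathbf z\sim\mathcal N(0,\mathbf I_d)$ and $W$ is an independent scalar with a fixed law and $\mathbb EW^2=\sigma^2$. This covers the multivariate $t$ noise in ZLZ's simulations.*

**Proof** By the definition of $r_k$,

$$\mathcal T(f_k)-f_k(\theta_k)-f_k'(\theta_k)\bar\epsilon_k=r_k+(h_k-f_k)(\theta_k)+(h_k'-f_k')(\theta_k)\,\bar\epsilon_k.$$

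Sum over $k$, and use (4.3), (3.4) and $\mathbb E|\bar\epsilon_k|\le\sigma/\sqrt n$:

$$\mathbb E|Z_n-L_n|\le\frac{\sqrt n}{\sigma\|\nabla f(\boldsymbol\theta)\|}\,MdR^{-p}\Big(\frac{\sigma^2R^2}{n}+1+\frac{\sigma R}{\sqrt n}\Big)=O\big(\sqrt d\;n^{(1-p)/2}\big).$$

The hypothesis on $s$ says that $p>1+\alpha$, which proves (5.1). The equivalence follows from Slutsky's theorem.

For (a) and (b) we use the Lindeberg–Feller theorem (Billingsley, 1995, Secs. 27–28). For each $n$, let $(Y_{n\ell})_\ell$ be finitely many independent centered variables whose variances sum to one. If $\sum_\ell\mathbb E[Y_{n\ell}^2\mathbf 1\{|Y_{n\ell}|>\delta\}]\to0$ for every $\delta>0$, then $\sum_\ell Y_{n\ell}\Rightarrow\mathcal N(0,1)$. The converse holds when $\max_\ell\mathbb EY_{n\ell}^2\to0$.

In (a), the $n$ summands of $L_n$ each have variance $1/n$, and their Lindeberg condition is (5.2).

In (b), $L_n$ is the sum of the $nd$ independent variables $u_k\epsilon_{kj}/(\sigma\sqrt n)$, whose variances sum to one. Since $\sum_ku_k^2=1$ and $|u_k|\le1$, their Lindeberg sum is at most

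$$\sigma^{-2}\max_k\mathbb E\big[\epsilon_k^2\,\mathbf 1\{|\epsilon_k|>\delta\sigma\sqrt n\}\big].$$

This tends to zero by uniform integrability. ■

## 6. Examples

The following examples justify the two corrections announced in Section 1.

**Example 5 (small noise).** Zero noise satisfies Assumption 2 for every $\sigma>0$. The bias is then $\sum_k(h_k-f_k)(\theta_k)$, which need not vanish. So if $R$ is chosen independently of $\sigma$, the constant in (1.3) must grow at least like $\sigma^{-2}$ as $\sigma\to0$.

For $s<2$, adapting $R$ to $\sigma$ does not give a uniform constant either. Take $\sigma\le1$, $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2\mathbf I_d)$, $\boldsymbol\theta=0$ and $\lambda=2\sqrt n/\sigma$. Let every $f_k$ equal a function $\psi$ of norm $M/2$ whose Fourier transform is even, nonnegative and supported on $\lambda\le|\zeta|\le2\lambda$. Then $\psi(0)\ge(M/2)(2\lambda)^{-s}$.

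On this support, $t:=\sigma^2\zeta^2/(2n)\ge2$. The sample mean and sample variance of Gaussian data are independent, so

$$0\le\mathbb E\big[(1+\zeta^2v_k/2)e^{i\zeta\bar x_k}\big]\le(1+t)e^{-t}\le3e^{-2}<\tfrac12.$$

For every $R$, formula (3.1) now gives $\mathbb E\mathcal T(f_k)\le\psi(0)/2$. Therefore

$$f(\boldsymbol\theta)-\mathbb Eg^*(\mathbf X)\ge\tfrac12d\,\psi(0)\ge\tfrac1{64}Md\,\sigma^sn^{-s/2}.$$

This forces $C\ge\sigma^{s-2}/64$ in (1.3), and it matches the bound in Remark 2 up to a numerical factor.

In the next two examples, $f_k(x)=e^{-x^2/2}$, $\theta_k=-1$ and $d=\lceil n^\alpha\rceil$. All hypotheses of (5.1) hold with $s=2$ and a suitable $M$, and $\mathbf u=d^{-1/2}(1,\dots,1)^T$.

**Example 6 (correlated coordinates).** Let all coordinates of $\boldsymbol\varepsilon$ equal the same $\mathcal N(0,\sigma^2)$ variable. Then $L_n\sim\mathcal N(0,d)$. By (5.1), the sequence $Z_n$ is not tight, so (1.4) fails.

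**Example 7 (independent coordinates of equal variance).** Let the $\epsilon_k$ be independent, with $\epsilon_k=\pm\sigma2^{k/2}$ with probability $2^{-k-1}$ each, and $\epsilon_k=0$ otherwise. Then $\operatorname{Cov}(\boldsymbol\varepsilon)=\sigma^2\mathbf I_d$.

Put $m=\lceil2\log_2n\rceil$. With probability at least $1-n2^{-m}\ge1-1/n$, all $\epsilon_{kj}$ with $k>m$ vanish. The part of $L_n$ coming from $k\le m$ is centered and has variance at most $m/d\to0$. Hence $L_n\to0$ in probability. By (5.1), $Z_n\to0$ in probability as well, so (1.4) fails.

## 7. Conclusion

The bias bound and the limit law of the ZLZ estimator both follow from the Taylor inequality (4.2) and the variance of a sample mean. The proofs remain valid when $v_k$ is replaced by zero. For $s\ge2$ one may also replace $h_k$ by $f_k$, since then $\|f_k''\|_\infty\le M$. In that range, Theorems 1 and 3 therefore hold for the ordinary plug-in estimator too. The smaller bias of $g^*(\mathbf X)$ seen in ZLZ's simulations is a finer effect than these two theorems measure, which explains why no cancellation is needed to prove them.
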